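# A Trichotomy for Marginal Inference in Credal Networks on Every Fixed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a directed acyclic graph, a query node, and the set of nodes that may be imprecise. Let the categories of the variables and the local credal sets be the input. For every such choice we determine the complexity of the upper probability of the query, under strong independence and without evidence. There are three cases. In the first, exact inference is polynomial. In the second, it is NP-complete and has a quasi-polynomial additive approximation scheme, but no polynomial one under the Exponential Time Hypothesis (ETH). In the third, approximation within any constant error below 1/2 is NP-hard. The case is decided by a separation test on pairs of imprecise nodes. We give the test both for credal sets listed by vertices and for credal sets described by inequalities, and the two classifications differ. Under ETH, no single quasi-polynomial bound covers all graphs in the second case.

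## 1 Introduction

Imprecision can make inference hard on graphs where Bayesian inference is easy. [de Campos and Cozman, 2005] proved that bounding a marginal probability in a credal polytree is NP-complete, and that it has no polynomial time approximation scheme unless P=NP. Their results leave a basic question: which feature of a graph is responsible for the extra cost?

The known answers concern particular families. Binary polytrees are polynomial [Fagiuoli and Zaffalon, 1998]. So is prediction in hidden Markov models, while trees with evidence are NP-hard [Mauá *et al.*, 2014]. An approximation scheme exists when both the treewidth and the number of categories are bounded [Mauá *et al.*, 2012]. See [Mauá and Cozman, 2020] for a survey. For the related influence diagrams, solubility is a graphical condition that suffices for backward induction [Lauritzen and Nilsson, 2001], and team problems are already hard with two agents [Papadimitriou and Tsitsiklis, 1986]. We know of no earlier graphical condition that is both necessary and sufficient for efficient exact or approximate inference under strong independence.

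This paper gives such conditions for marginal inference without evidence, on every fixed graph, when the numbers of categories are unbounded. Bayesian inference is polynomial in this setting, so all hardness comes from imprecision. We find exactly three levels of complexity, and each of the two hard levels is witnessed by just two imprecise nodes.

The main algorithmic result is the approximation scheme for the middle level. That level contains the free games of [Aaronson *et al.*, 2014], whose players receive independent questions. It also contains networks whose imprecise nodes have overlapping observations and influence one another. Under ETH, some of these need more time than any quasi-polynomial bound fixed in advance.

Section 2 introduces the graphical notions. Section 3 states the problems and proves a lemma on redundant information. Section 4 contains the classification, summarized in Table 1, and its proof. Section 5 lists what remains open.

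## 2 Credal Networks and Patterns

Variables are categorical and are identified with nodes. We write $\mathrm{pa}(X)$ for the parents of $X$ and $\mathrm{fa}(X)=\mathrm{pa}(X)\cup\{X\}$ for its family. A configuration of a set $S$ of nodes is written $x_S$.

A credal network gives a nonempty polytope $K(X|\pi)$ of distributions for each node $X$ and each configuration $\pi$ of its parents. A *policy* selects one distribution from each polytope, and so defines a Bayesian network. Under strong independence, the upper probability $\overline P(q)$ is the maximum of $P(q)$ over policies [Cozman, 2000]. By multilinearity, some optimal policy selects only vertices. A node is *precise* if its polytopes are points, and *vacuous* if they are full simplices.

**Definition** A *pattern* is a triple $(G,C,Q)$, where $G$ is a directed acyclic graph, $C$ is a set of nodes, called *credal*, and $Q$ is a node. A network has this pattern if its graph is $G$ and all nodes outside $C$ are precise.

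Nodes with no directed path to $Q$ do not affect its marginal, so we always delete them. Then $Q$ is the only sink.

Let $M$ be the moral graph of $G$, in which each family is a clique. For a set $S$ not containing $Q$, let $\mathrm{cl}(S)$ be the set of nodes from which every path of $M$ to $Q$ meets $S$. In particular $S\subseteq\mathrm{cl}(S)$. Put

$$T_X=\mathrm{cl}(\mathrm{pa}(X)).$$

We use four facts.

- **(F1)** If $S\subseteq\mathrm{cl}(S')$, then $\mathrm{cl}(S)\subseteq\mathrm{cl}(S')$.
- **(F2)** Every node of $T_X$ is a proper ancestor of $X$, because its directed paths to $Q$ meet $\mathrm{pa}(X)$.
- **(F3)** All neighbors of $\mathrm{cl}(S)\setminus S$ lie in $\mathrm{cl}(S)$. So a clique that meets $\mathrm{cl}(S)\setminus S$ lies in $\mathrm{cl}(S)$.
- **(F4)** Distinct subsets of parent sets have distinct closures. Indeed, if $N\subseteq\mathrm{pa}(X)$, then $X\notin\mathrm{cl}(N)$, so $N$ consists of exactly those nodes of $\mathrm{cl}(N)$ that have a neighbor outside it.

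**Definition** A node $Y$ is *screened* by $X$ if $\mathrm{fa}(Y)\subseteq T_X$. Two distinct credal nodes are *rivals* if neither is screened by the other.

Rivalry is essentially mutual strategic relevance in the sense of [Koller and Milch, 2003]. For rivals $X$ and $Y$, write

$$W=\mathrm{pa}(X)\cap\mathrm{pa}(Y),\qquad A=\mathrm{pa}(X)\setminus W,\qquad B=\mathrm{pa}(Y)\setminus W.$$

**Definition** A rival pair is *nested* if $A$ or $B$ is empty. It is *coupled* if $A$ and $B$ are d-connected given $W$ in $G$. It is *serial* if one of its nodes is an ancestor of the other.

A nested pair is never coupled. All these properties can be tested in time polynomial in the size of $G$.

We need some standard properties of d-separation [Pearl, 1988; Lauritzen *et al.*, 1990]. It implies conditional independence. It satisfies symmetry, decomposition, weak union, intersection and composition. It is equivalent to separation in the moral graph of the smallest ancestral set containing the three sets involved.

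## 3 Reasoning

**Definition** `CN-Pr`$(G,C,Q)$: given a network with pattern $(G,C,Q)$, a category $q$ of $Q$ and a rational $r$, is $\overline P(q)>r$? The *$\delta$-approximation* problem asks for a number within additive error $\delta$ of $\overline P(q)$.

Tables are explicit and rational, and $s$ denotes the input size. Each problem has two versions, according to whether polytopes are given by *vertices* or by linear *inequalities*. Constants may depend on the pattern.

ETH states that 3SAT with $n$ variables has no $2^{o(n)}$ time algorithm. The same then holds when $n$ counts clauses [Impagliazzo *et al.*, 2001].

Our first lemma says that all credal nodes may be given, simultaneously, the information that their parents screen off.

**Lemma 1** *The maximum of $P(q)$ does not change if every credal node $X$ may select its distribution in $K(X|x_{\mathrm{pa}(X)})$ as a function of $x_{T_X}$.*

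**Proof** By (F2), such selections define a joint distribution. Let $O_X$ be the set that $X$ currently observes, initially $T_X$. List all subsets $N$ of parent sets of credal nodes, in nondecreasing order of $|\mathrm{cl}(N)|$.

At step $N$, put $I=\mathrm{cl}(N)\setminus N$. Call a node *inner* if its family lies in $\mathrm{cl}(N)$, and *outer* otherwise. Delete $I$ from $O_X$ for every outer credal $X$. Outer families miss $I$ by (F3), so parents are never deleted. Step $N=\mathrm{pa}(X)$ leaves $O_X=\mathrm{pa}(X)$. It remains to show that each step preserves the maximum.

We claim that, just before step $N$, every outer credal $X$ with $O_X\cap I\neq\emptyset$ has $N\subseteq O_X$. Take $w\in O_X\cap I$. Let $D$ be its component in $M-N$, and let $N'\subseteq N$ be the set of neighbors of $D$.

If $N'\neq N$, then step $N'$ came earlier, by (F1) and (F4). At that step $X$ was outer and $w$ was deleted, a contradiction. Thus $N'=N$. The connected set $D$ misses $\mathrm{pa}(X)$ and meets $T_X$, so $D\subseteq T_X\setminus\mathrm{pa}(X)$. Now (F3) gives $N\subseteq T_X$.

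Suppose an earlier step $N''$ deleted a node of the clique $N$. Then $\mathrm{cl}(N)\subseteq\mathrm{cl}(N'')$ by (F3) and (F1). The ordering forces equality, contrary to (F4). This proves the claim.

Fix the current selections. By (F1), the product of the tables of the inner nodes depends only on $x_{\mathrm{cl}(N)}$. Write it as $\psi(x_N)\kappa(x_I|x_N)$, with $\psi\geq0$ and $\kappa$ a conditional distribution. The other tables depend on $x_I$ only through the selections of outer credal nodes that observe all of $N$.

Draw a random map $h$ with $h(x_N)\sim\kappa(\cdot|x_N)$ for each $x_N$. Let those nodes use $h(x_N)$ in place of $x_I$. Since $Q\notin I$, the average of the new $P(q)$ over $h$ equals the old $P(q)$. Hence some $h$ does at least as well. □

## 4 Complexity results

Table 1 assigns one level to each pattern, for each representation.

| Level | Vertices | Inequalities | Exact | Approximate |
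|---|---|---|---|---|
| I | All rival pairs are nested | There is no rival pair | Polynomial (1) | Polynomial (1) |
| II | Some rival pair is not nested; none is coupled | There is a rival pair; none is coupled or serial | NP-complete (2) | Quasi-polynomial (3); not polynomial under ETH (4) |
| III | Some rival pair is coupled | Some rival pair is coupled or serial | NP-complete (2) | NP-hard for every $\delta<1/2$ (5) |

Table 1: Inference without evidence on a fixed pattern. The numbers refer to the list after Theorem 2.

**Theorem 2** *Fix a pattern and a representation.*

- *At level I, $\overline P(q)$ is computable in polynomial time.*
- *At level II,* `CN-Pr`$(G,C,Q)$ *is NP-complete. There is a constant $d$ such that, for all $0<\delta<1/2$, $\delta$-approximation takes deterministic time $\exp((\delta^{-1}\log s)^d)$. Under ETH, for some constant $\delta>0$, it cannot be done in time $\exp(O(\log^{2-\gamma}s))$ for any $\gamma>0$.*
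- *At level III,* `CN-Pr`$(G,C,Q)$ *is NP-complete. For every constant $0<\varepsilon<1$, it is NP-hard to distinguish $\overline P(q)=1$ from $\overline P(q)\leq\varepsilon$.*

The parts are obtained as follows.

1. Lemma 3 and Theorem 4(a).
2. For membership, guess a vertex of each polytope and sum over the polynomially many joint configurations. Hardness follows from Theorem 5 and Lemma 6.
3. Lemma 3 and Theorem 4(b).
4. Lemma 6.
5. Theorem 5.

Here are some examples with $C=\{X,Y\}$. The graph $U\to X\to Q\leftarrow Y\leftarrow V$ has level II in both representations. Adding $U\to V$ raises it to level III. Adding also $U\to Y$ lowers it to level I for vertices and level II for inequalities. Thus complexity is not monotone in the arcs. The graph $X\to U\to Y\to Q$ with the extra arc $X\to Q$ has level I for vertices and level III for inequalities.

A directed acyclic graph is *transitive* if all proper ancestors of each node are among its parents. The next lemma reduces levels I and II to such graphs. It draws on three earlier ideas: vertices indexed by decision nodes [Antonucci and Zaffalon, 2008], decisions that better informed agents can recompute [Ho and Chu, 1972], and the link between lattices of independences and transitive graphs [Andersson *et al.*, 1997].

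**Lemma 3** *At levels I and II, an instance can be converted in polynomial time into a credal network on a fixed transitive graph, given by inequalities, with an event of upper probability $\overline P(q)$. At level I, this graph is a total order.*

**Proof** *Step 1: controls.* For each $X\in C$ we define a control $R_X$ and an observed set $O_X$. We also define a graph $\hat G$ in which controls are roots.

- For inequalities, put $R_X=X$ and $O_X=T_X$. Obtain $\hat G$ by deleting all arcs into $C$.
- For vertices, pad the vertex lists of $X$ to a common length. Add a vacuous parent $R_X$ that indexes them, so that $X$ becomes precise. This gives $\hat G$. Order $C$ by nondecreasing $|T_X|$ and put $O_X=T_X\cup\{R_Z: Z<X,\ T_Z\subseteq T_X\}$.

Let each control select its distribution $\theta_X$ as a function of $x_{O_X}$. The maximum of $P(q)$ is still $\overline P(q)$. For inequalities this is Lemma 1. For vertices, optimal controls may be taken deterministic. By induction along the order, each $R_X$ is then a function of $x_{T_X}$, and Lemma 1 applies again.

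Let $\hat P$ be the Bayesian network on $\hat G$ in which each $R_X$ is uniform on its $m_X$ values. The joint distribution under the selections $\theta$ is

$$P_\theta(x)=\hat P(x)\prod_{X\in C}m_X\,\theta_X(x_{R_X}|x_{O_X}).\tag{1}$$

Put $F_X=O_X\cup\{R_X\}$. Call distinct $X,Y\in C$ *comparable* if $F_X\subseteq O_Y$ or $F_Y\subseteq O_X$. By (F1), an incomparable pair is a rival pair. For vertices, it moreover has $T_X\not\subseteq T_Y$ and $T_Y\not\subseteq T_X$, so it is not nested. For inequalities, it is not serial by hypothesis, so $X\notin T_Y$ and $Y\notin T_X$ by (F2). In both cases, an incomparable pair has $R_X\notin F_Y$ and $R_Y\notin F_X$. At level I all pairs are comparable.

*Step 2: pairwise separation.* Write $L\bowtie L'$ if $L\cap L'$ d-separates $L\setminus L'$ from $L'\setminus L$ in $\hat G$. We show that this relation holds between any two of the sets $O_X,F_X$, for $X\in C$. It is trivial when one set contains the other. So let $X,Y$ be incomparable, with $L\in\{O_X,F_X\}$ and $L'\in\{O_Y,F_Y\}$.

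Let $H$ be the moral graph of the smallest ancestral set of $G$ containing $\mathrm{pa}(X)\cup\mathrm{pa}(Y)$. It contains $T_X\cup T_Y$ by (F2). Since the pair is not coupled, no path of $H-W$ joins $A$ to $B$.

Every $w\in T_X\setminus T_Y$ is joined to $A$ in $H-W$. To see this, take a path of $M$ from $w$ to $Q$ that avoids $\mathrm{pa}(Y)$. It must meet $\mathrm{pa}(X)$, and it first does so in $A$. Each edge up to that point has an endpoint in $T_X\setminus\mathrm{pa}(X)$. By (F3) the edge comes from a family inside $T_X$, so it belongs to $H$. The same argument applies to $T_Y\setminus T_X$ and $B$. Therefore

$$\text{no path of }H-W\text{ joins }T_X\setminus T_Y\text{ to }T_Y\setminus T_X.\tag{2}$$

Let $\hat H$ be the moral graph of the smallest ancestral set of $\hat G$ containing $L\cup L'$. Note that $W\subseteq L\cap L'$. For inequalities, $\hat H$ is a subgraph of $H$, possibly with $X$ and $Y$ added as isolated nodes. So (2) gives $L\bowtie L'$.

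For vertices, $\hat H$ is $H$ together with some controls. Each control $R_Z$ is isolated or has the clique $\mathrm{fa}(Z)$ as its neighborhood, so paths can skip interior controls. Suppose a path starts at $R_Z\in L\setminus L'$. Then $T_Z\subseteq T_X$. Also $T_Z\not\subseteq T_Y$, since otherwise the inclusion would be strict and $R_Z$ would lie in $O_Y$. By (F1), $Z$ has a parent in $T_X\setminus T_Y$, which can replace $R_Z$ as the start. The other end is treated in the same way, and (2) again gives $L\bowtie L'$.

*Step 3: a lattice.* Fix any set $L$ and a node $w\notin L$. Say that $S\subseteq L$ *shields* $w$ if it d-separates $w$ from $L\setminus S$. By weak union, supersets of shields within $L$ are shields. With the intersection property, it follows that intersections of shields are shields. So there is a least shield $S_L(w)$. By composition and decomposition,

$$L\bowtie L'\iff S_L(w)\subseteq L'\text{ for all }w\in L'\setminus L.$$

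The condition on the right is preserved by unions and intersections of sets $L'$. Let $\mathcal L$ be the lattice generated by the sets $O_X$ and $F_X$, the empty set and the set of all nodes. Applying the last observation to each argument in turn shows that $L\bowtie L'$ for all $L,L'\in\mathcal L$.

*Step 4: the new network.* Let $L_v$ be the least member of $\mathcal L$ containing $v$. Merge nodes with equal $L_v$ into blocks. The parents of the block $\beta$ containing $v$ are the blocks that make up $L_v\setminus\beta$. This graph is acyclic and transitive.

In a topological order, the union $L'$ of the blocks before $\beta$ belongs to $\mathcal L$, and $L_v\cap L'=L_v\setminus\beta$. Since $L_v\bowtie L'$, the chain rule shows that $\hat P$ factorizes over the new graph. Its tables can be computed by summing over the polynomially many joint configurations.

By Step 1, every generator containing $R_X$ contains $F_X$. As $O_X$ is also a generator, $\{R_X\}$ is a block with parent set exactly $O_X$. In $\hat G$ the node $R_X$ is a root with no descendant in $O_X$, so its table under $\hat P$ can be taken to be $1/m_X$. Equation (1) just replaces that table by $\theta_X$. We therefore give each control its credal sets and keep all other blocks precise. The required event is $\{Q=q\}$.

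At level I the generators form a chain, and so do the blocks. □

The next algorithm replaces a node by its best response to a small sample. Sampled best responses were used by [Lipton *et al.*, 2003] and [Aaronson *et al.*, 2014], who enumerate the possible samples. Here the sample must vary with the parent configuration, and there are too many possibilities to enumerate. We have it supplied by new vacuous nodes, which are then eliminated in turn.

**Theorem 4** *Fix a transitive graph. The input, of size $s$, is a credal network on it, given by inequalities, and a table $f$ with values in $[0,1]$ on its joint configurations. Let $\mathrm{OPT}$ be the maximum expectation of $f$.*

*(a) If the graph is a total order, $\mathrm{OPT}$ is computable in polynomial time.*

*(b) There is a constant $d$ such that, for $0<\delta<1/2$, a number in $[\mathrm{OPT}-\delta,\mathrm{OPT}]$ is computable in deterministic time $\exp((\delta^{-1}\log s)^d)$.*

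**Proof** (a) The last node observes all others. For each configuration of its parents, maximize the expectation of $f$ by linear programming. Take the optimal values as the new $f$, delete the node, and repeat.

(b) *One elimination.* Let $v$ be a sink with $m$ categories and parent set $S$. Let $J$ be the set of nodes outside $S\cup\{v\}$, and put $t=\lceil\varepsilon^{-2}\ln(2m)\rceil$.

For each $j\in J$, add a vacuous sink $j'$ with parents $S\cap\mathrm{pa}(j)$. Its categories are the $t$-tuples of categories of $j$. A joint value $a$ of the new nodes thus lists $t$ configurations $a^1,\dots,a^t$ of $J$. Compute a vertex

$$\hat\theta(\cdot|x_S,a)\in\arg\max_{\theta\in K(v|x_S)}\ \sum_z\theta(z)\,\frac1t\sum_{l=1}^t f(x_S,a^l,z).$$

Delete $v$ and use the table

$$f'(x_S,x_J,a)=\sum_z\hat\theta(z|x_S,a)\,f(x_S,x_J,z).$$

The graph remains transitive. We claim that the new optimum satisfies

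$$\mathrm{OPT}-\varepsilon\leq\mathrm{OPT}'\leq\mathrm{OPT}.\tag{3}$$

For the upper bound, take an optimal policy of vertices in the new network. Then $a$ is a function of $x_S$. So $\hat\theta(\cdot|x_S,a(x_S))$ is a valid selection for $v$ in the old network, with the same value.

For the lower bound, fix an optimal old policy, in which $v$ selects $\theta^*$. Keep the selections of all other old nodes. For each $j\in J$, independently, draw a random map from its parent configurations to its categories, with each value drawn from the selected distribution.

Given $x_S$, these maps determine a configuration of $J$. Since $S$ is ancestral, this configuration has the conditional distribution of $J$ given $x_S$. By transitivity, its coordinate $j$ depends on $x_S$ only through $S\cap\mathrm{pa}(j)$. Hence $t$ independent sets of maps define a valid deterministic selection for every $j'$.

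For fixed $x_S$, put $g(z)=\mathbb E[f(x_S,x_J,z)\mid x_S]$ and $\hat g(z)=\frac1t\sum_l f(x_S,a^l,z)$. Over the choice of maps, $\mathbb E\hat g=g$. Hoeffding's maximal inequality gives $\mathbb E\max_z(\hat g(z)-g(z))\leq\sqrt{\ln m/(2t)}\leq\varepsilon$. Therefore

$$\mathbb E\langle\hat\theta,g\rangle\geq\mathbb E\langle\hat\theta,\hat g\rangle-\varepsilon\geq\mathbb E\langle\theta^*,\hat g\rangle-\varepsilon=\langle\theta^*,g\rangle-\varepsilon.$$

Averaging over $x_S$, some choice of maps loses at most $\varepsilon$. This proves (3). The maps occur only in the analysis, so the elimination is deterministic.

*The order of elimination.* Work in rounds. In each round, let $S$ be a parent set of largest size. By transitivity, all nodes with parent set $S$ are sinks. First eliminate the original nodes among them, one at a time. Then merge all added nodes with parent set $S$, if there are any, into one vacuous node. This preserves the optimum, since deterministic selections suffice. Eliminate the merged node.

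At that last step no other node has a parent set containing $S$. So the nodes it creates have parent sets strictly inside $S$, and $S$ never occurs as a parent set again.

Parent sets contain only original nodes. If there are $n$ of these, the process ends after at most $n+2^n$ eliminations, with no nodes and a constant table. Take $\varepsilon=\delta/(n+2^n)$. On an instance of size $2^b$, one elimination takes time and space $2^{O(b^2/\varepsilon^2)}$. A constant number of such steps gives the stated bound. □

We turn to the lower bounds. An instance of *label cover* is a bipartite graph with a map $\varphi_{cj}:\mathbb Z_m\to\mathbb Z_m$ on each edge $(c,j)$. Its value is the largest fraction of edges with $\varphi_{cj}(\alpha(c))=\beta(j)$, over labelings $\alpha,\beta$ of the two sides. For every $\varepsilon>0$ there is a constant $m$ for which distinguishing value 1 from value at most $\varepsilon$ is NP-hard [Arora *et al.*, 1998; Raz, 1998]. Below, $(c,j)$ is distributed as a uniformly random edge.

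In our reductions $Q$ is binary, and the value of every other node is a tuple of *fields*. To *forward* a field is to copy it along a directed path. There are constantly many fields, each with polynomially many values, so all tables have polynomial size.

Only two rivals $X,Y$ are imprecise. Neither is $Q$, since $Q$ screens every other node. Unless stated otherwise, each rival chooses a label and then generates its fields by fixed rules. Its polytopes have one vertex per label. These vertices will have disjoint supports, so the polytopes also have short descriptions by inequalities.

**Theorem 5** *At level III, for every constant $0<\varepsilon<1$, it is NP-hard to distinguish $\overline P(q)=1$ from $\overline P(q)\leq\varepsilon$.*

**Proof** Let $X,Y$ be a rival pair that puts the pattern at level III.

*Case 1: the pair is not serial.* Then it is coupled. Take a shortest trail from $A$ to $B$ that is active given $W$, with ends $a\in A$ and $b\in B$. Its interior avoids $A\cup B$, and its noncolliders avoid $W$. So the only noncolliders on it that are parents of $X$ or $Y$ are its ends.

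Suppose the trail has no collider. By symmetry we may assume that $b$ is not its source. The source draws $c$, which is copied to all nodes of the trail except $b$. The node $b$ draws $j$ given $c$ and stores only $j$. Let $\nu$ be the empty tuple.

Suppose instead that it has $\ell\geq1$ colliders. They cut the rest of the trail into $\ell+1$ segments, numbered from $a$. Encode $c$ and $j$ in a cyclic group of polynomial order. The source of segment $i$ draws a uniform group element $p_i$, which is copied along the segment, for $0\leq i\leq\ell$. The first collider draws $(c,j)$ and stores only $(p_0-c,\ p_1-j)$. Collider $i\geq2$ stores $p_i-p_{i-1}$. Each collider has a directed path, possibly trivial, to $W$, and forwards its fields along it. Let $\nu$ be the tuple of these fields. It is uniform and independent of $(c,j)$.

In both situations, the parents of $X$ reveal exactly $(c,\nu)$, and the parents of $Y$ reveal exactly $(j,\nu)$. The node $X$ chooses $\alpha$ and forwards $(c,\alpha)$ to $Q$. The node $Y$ chooses $\beta$ and forwards $(j,\beta)$ to $Q$. As the pair is not serial, neither message reaches a parent of the other rival.

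Set $Q=q$ exactly when $\varphi_{cj}(\alpha)=\beta$. For fixed $\nu$, a policy of vertices is a pair of labelings. So $\overline P(q)$ equals the value of the label cover instance.

*Case 2: $X$ is an ancestor of $Y$.* Now $Y$ may see everything that $X$ stores. We encrypt the label of $X$ in a way that also prevents $X$ from signalling through its choice.

By rivalry, $\mathrm{fa}(X)\not\subseteq T_Y$. By (F3), no node of $\mathrm{fa}(X)\setminus\mathrm{pa}(Y)$ lies in $T_Y$. If $A\neq\emptyset$, take $u\in A$. Otherwise take $u=X$; the pair is then not coupled, so the representation is by inequalities. In either case $u\notin T_Y$. Hence $M-Q$ has a path $u=v_0,v_1,\dots,v_\ell$ that avoids $\mathrm{pa}(Y)$ and ends at a parent of $Q$.

Put $t=\lceil m^2/\varepsilon^2\rceil$, a constant. The network works as follows.

- The node $u$ draws a secret $\sigma=(c,k)$, where $k$ is uniform in $\mathbb Z_m^t$ and independent of $c$. Encode $\sigma$ as an element $p_0$ of a cyclic group of polynomial order.
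- Each $v_h$ with $h\geq1$ draws a uniform group element $p_h$. A node whose family contains $v_{h-1}$ and $v_h$ computes $p_h-p_{h-1}$ and forwards it to $Q$. Call these differences $\nu$.
- The node $X$ reads $\sigma$ and chooses $\alpha$. It then draws $j$ given $c$, and $i$ uniformly in $\{1,\dots,t\}$. It forwards the message $(j,i,\alpha+k_i)$ to a parent of $Y$ and to $Q$.
- The node $Y$ chooses $\beta$ and forwards it to $Q$.
- The node $Q$ recovers $\sigma$ from $p_\ell$ and $\nu$, and then recovers $\alpha$. It takes value $q$ exactly when $\varphi_{cj}(\alpha)=\beta$.

When $u=X$, the polytope of $X$ consists of the distributions in which $\sigma$ has its prescribed law and $\alpha$ has any law given $\sigma$. Different pairs $(\sigma,\alpha)$ give disjoint supports. So the polytope is described by nonnegativity, the proportions within each support, and the total mass of each $\sigma$.

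Labelings of value 1 give $P(q)=1$. For the other direction, fix a policy of vertices. The joint law of $\sigma,p_1,\dots,p_\ell,j,i$ does not depend on the policy, and $\nu$ is independent of $(\sigma,j,i)$. Condition on $\nu$. Then $\sigma$ determines all the $p_h$, so $\alpha$ is a function of $(c,k)$. The parents of $Y$ hold only the message and parts of $\nu$, so $\beta$ is a function $\beta(j,i,z)$ of the message. Put

$$g_i(c,\alpha,z)=\Pr_{j|c}\,[\varphi_{cj}(\alpha)=\beta(j,i,z)].$$

Then

$$P(q|\nu)\leq\mathbb E_{c,k}\max_\alpha\ \frac1t\sum_{i=1}^t g_i(c,\alpha,\alpha+k_i).$$

For fixed $c$ and $\alpha$, the $t$ terms are independent and lie in $[0,1]$. Their average has mean $\bar g(c,\alpha)=\mathbb E_{i,z}\,g_i(c,\alpha,z)$, with $z$ uniform. Its expected absolute deviation is at most $1/(2\sqrt t)$. Summing the deviations over the $m$ labels gives

$$P(q|\nu)\leq\mathbb E_c\max_\alpha\bar g(c,\alpha)+\varepsilon/2.$$

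Let $\alpha^*(c)$ attain the maximum. The first term is the average, over $(i,z)$, of the fractions of edges satisfied by $\alpha^*$ and $\beta(\cdot,i,z)$. It is thus at most the value of the instance. Starting from label cover with soundness $\varepsilon/2$ completes the proof. □

A *free game* has two independent uniform questions $c,j$ and an explicit payoff table $V(c,j,\alpha,\beta)\in[0,1]$. Its value is the maximum of $\mathbb E\,V(c,j,\alpha(c),\beta(j))$ over answer functions.

Deciding whether this value is 1 is NP-hard: take label cover and pay 1 on non-edges. Moreover, 3SAT instances of size $n$ reduce in time $2^{\sqrt n\,\mathrm{polylog}\,n}$ to approximating the value of a free game within a fixed constant [Aaronson *et al.*, 2014, Theorem 6]. The next lemma therefore gives both lower bounds at level II.

**Lemma 6** *At level II, any free game can be converted in polynomial time into an instance in which $\overline P(q)$ is the value of the game.*

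**Proof** For vertices, take a rival pair $X,Y$ that is not nested, with $a\in A$ and $b\in B$. The pair is not serial. Indeed, if $X$ were an ancestor of $Y$, then a directed path from $a$ through $X$ to a parent of $Y$ would end in $B$ and avoid $W$. The pair would then be coupled. Let $a$ draw $c$ and let $b$ draw $j$.

For inequalities, take any rival pair; it is not serial by hypothesis. Let $X$ generate $(c,\alpha)$ itself, subject only to the linear constraints that make $c$ uniform. Do the same for $Y$ and $(j,\beta)$.

In both cases, $X$ chooses $\alpha$ knowing only $c$, and $Y$ chooses $\beta$ knowing only $j$. They forward their questions and answers to $Q$, which takes value $q$ with probability $V(c,j,\alpha,\beta)$. □

This completes the proof of Theorem 2.

For constant error, free games of size $s$ can be approximated in time $\exp(O(\log^2s))$ [Aaronson *et al.*, 2014]. One might expect that bound throughout level II, but under ETH the exponent must depend on the pattern. The reason is that a version of the protocol of [Babai *et al.*, 1991], with the sum-check of [Lund *et al.*, 1992], needs no coupled or serial pair.

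We use the low-degree test of [Arora and Safra, 1998] in the following form. For every $k$ there is $\gamma\in(0,1/2)$ with this property. Let $p\geq h^3/\gamma$ be prime and let $Z:\mathbb F_p^k\to\mathbb F_p$. Suppose that, for each $i$, the function $Z$ agrees on a fraction at least $1-\gamma$ of the points with a function of degree less than $h$ in variable $i$. Then $Z$ agrees on a fraction at least $0.99$ with a polynomial of degree less than $h$ in every variable.

**Theorem 7** *Assume ETH. For every integer $d\geq1$ there are $\delta>0$ and a pattern, of level II in both representations, for which $\delta$-approximation cannot be done in time $\exp(O(\log^d s))$.*

**Proof** Put $k=d+1$. The pattern has precise roots $\rho,r_1,\dots,r_k$ and the following credal nodes:

- $Z$, with parents $r_1,\dots,r_k$;
- $L_i$, with parents $\{r_j:j\neq i\}$, for $1\leq i\leq k$;
- $S_i$, with parents $\rho,r_1,\dots,r_{i-1}$, for $1\leq i\leq k$.

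All these nodes, including the roots, are parents of the precise node $Q$. No pair is serial or coupled, and $L_1,L_2$ are rivals that are not nested. So the level is II.

A 3SAT instance reduces to a one-in-three satisfiability instance of linear size $n$ [Schaefer, 1978]. Put $h=\lceil n^{1/k}\rceil$ and $H=\{0,\dots,h-1\}$. Index the variables $z_x$ by $x\in H^k$, adding unused ones as needed. Over $\mathbb F_p$ with $p>3$, the instance is a system of $n'=O(n)$ equations: a linear one per clause, and $z_x^2-z_x=0$ per variable. Choose a prime $p$, polynomial in $n$, with $p\geq h^3/\gamma$ and $p\geq10(n'+3kh)$.

Multiplying equation $l$ by $\rho^l$ and summing gives

$$\sum_{x\in H^k}\big(a_\rho(x)z_x+b_\rho(x)z_x^2\big)=c_\rho.\tag{4}$$

Extend $a_\rho$ and $b_\rho$ to polynomials of degree less than $h$ in each variable.

Make the roots uniform on $\mathbb F_p$ and the credal nodes vacuous. The categories of $Z$ are field elements. Those of $L_i$ and $S_i$ are univariate polynomials, of degree less than $h$ and $3h$ respectively. Writing $r=(r_1,\dots,r_k)$, set $Q=q$ exactly when $L_i(r_i)=Z$ for all $i$ and

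$$\sum_{y\in H}S_1(y)=c_\rho,\qquad \sum_{y\in H}S_{i+1}(y)=S_i(r_i)\ \ (i<k),\qquad S_k(r_k)=a_\rho(r)Z+b_\rho(r)Z^2.$$

Let $\tilde z$ be a polynomial of degree less than $h$ in each variable. Define the *true* $S_i$ from $a_\rho\tilde z+b_\rho\tilde z^2$ by fixing the first $i-1$ variables to $r_1,\dots,r_{i-1}$ and summing the last $k-i$ over $H$. If the system has a solution, let $\tilde z$ interpolate it. Its values, its restrictions to axis-parallel lines, and the true $S_i$ give $P(q)=1$.

Suppose there is no solution, but some deterministic policy has $P(q)>1-\gamma$. By the low-degree test, $Z=\tilde z(r)$ with probability at least $0.99$, for some such $\tilde z$. The restriction of $\tilde z$ to $H^k$ violates an equation, so it satisfies (4) with probability at most $n'/p$.

If (4) fails and the checks pass, then $S_1$ is not the true polynomial. If also $Z=\tilde z(r)$, then the last $S_i$ that is not true must agree with the true one at $r_i$. Neither polynomial depends on $r_i$, so this has total probability at most $3kh/p$. Thus $P(q)\leq0.11$, a contradiction.

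So $\overline P(q)$ is either 1 or at most $1-\gamma$, and $\log s=O(n^{1/k}\log n)$. With $\delta=\gamma/3$, an algorithm as in the statement would decide 3SAT in time $2^{o(n)}$. □

Finally we return to two classes studied by [de Campos and Cozman, 2005]. Part (b) below allows graphs of unbounded size.

**Corollary 8** *Consider inference without evidence.*

*(a) No polytree pattern has level III. So every fixed polytree has a quasi-polynomial additive approximation scheme, in both representations.*

*(b) Take any family of patterns whose moral graphs have bounded treewidth, with polytopes given by inequalities. Exact inference over the family is polynomial if no member has a rival pair, and NP-complete otherwise.*

**Proof** (a) In a polytree whose only sink is $Q$, every other node has exactly one child. If $X$ is an ancestor of $Y$, then $X$ is screened by $Y$. If neither is an ancestor of the other, their sets of ancestors are disjoint, so they are not coupled.

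(b) Variable elimination gives membership in NP. A single member with a rival pair gives hardness, by Theorem 2.

Without rivals, screening is a total order on $C$, by (F1) and (F2). We can then use backward induction as in [Lauritzen and Nilsson, 2001]. Let $X$ screen all other credal nodes. By (F3),

$$P(q)=\sum_\pi\psi(\pi)\sum_x\theta_X(x|\pi)\,\chi(\pi,x),$$

where $\pi$ ranges over configurations of $\mathrm{pa}(X)$, the factor $\psi\geq0$ comes from the families inside $T_X$, and $\chi$ involves only precise tables. Compute $\chi$ by variable elimination, and maximize each inner sum at a vertex by linear programming. This selection is optimal whatever the other nodes select. Fix it, remove $X$ from $C$, and repeat. □

**Remark** The polytrees in the reduction of [de Campos and Cozman, 2005] grow with the formula. By part (a), any NP-hardness proof for constant additive error on polytrees without evidence needs growing graphs, unless NP has quasi-polynomial algorithms.

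## 5 Conclusion

For marginal inference without evidence on a fixed graph, the level of complexity is determined by pairs of credal nodes. When one node of every pair screens the other, backward induction is exact. With vertex lists, rivals with nested parents are also harmless. Rivals whose private parents are independent given their common parents can make exact inference NP-complete, but they leave quasi-polynomial approximation possible, provided that no rival pair is serial when inequalities are used. In every remaining case, no constant error better than that of always answering 1/2 can be guaranteed in polynomial time, unless P=NP.

Three problems remain open. The first is a classification with evidence, where conditioning creates dependence and the objective becomes a ratio. The second is the best exponent for a given pattern at level II, since Theorems 4 and 7 are far apart. The third is to extend the approximation results, and the exact results for vertex lists, to families of growing graphs.

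## References

[Aaronson *et al.*, 2014] S. Aaronson, R. Impagliazzo, and D. Moshkovitz. AM with multiple Merlins. In *IEEE Conf. on Computational Complexity*, 2014. arXiv:1401.6848.

[Andersson *et al.*, 1997] S. A. Andersson, D. Madigan, M. D. Perlman, and C. M. Triggs. A graphical characterization of lattice conditional independence models. *Annals of Mathematics and Artificial Intelligence*, 21:27–50, 1997.

[Antonucci and Zaffalon, 2008] A. Antonucci and M. Zaffalon. Decision-theoretic specification of credal networks: A unified language for uncertain modeling with sets of Bayesian networks. *Int. Journal of Approximate Reasoning*, 49(2):345–361, 2008.

[Arora and Safra, 1998] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[Arora *et al.*, 1998] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

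[Babai *et al.*, 1991] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

[Cozman, 2000] F. G. Cozman. Credal networks. *Artificial Intelligence*, 120:199–233, 2000.

[de Campos and Cozman, 2005] C. P. de Campos and F. G. Cozman. The inferential complexity of Bayesian and credal networks. In *Int. Joint Conf. on Artificial Intelligence*, 2005.

[Fagiuoli and Zaffalon, 1998] E. Fagiuoli and M. Zaffalon. 2U: An exact interval propagation algorithm for polytrees with binary variables. *Artificial Intelligence*, 106(1):77–107, 1998.

[Ho and Chu, 1972] Y.-C. Ho and K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. *IEEE Trans. on Automatic Control*, 17(1):15–22, 1972.

[Impagliazzo *et al.*, 2001] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4):512–530, 2001.

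[Koller and Milch, 2003] D. Koller and B. Milch. Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior*, 45(1):181–221, 2003.

[Lauritzen and Nilsson, 2001] S. L. Lauritzen and D. Nilsson. Representing and solving decision problems with limited information. *Management Science*, 47(9):1235–1251, 2001.

[Lauritzen *et al.*, 1990] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5):491–505, 1990.

[Lipton *et al.*, 2003] R. J. Lipton, E. Markakis, and A. Mehta. Playing large games using simple strategies. In *ACM Conf. on Electronic Commerce*, 2003.

[Lund *et al.*, 1992] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4):859–868, 1992.

[Mauá and Cozman, 2020] D. D. Mauá and F. G. Cozman. Thirty years of credal networks: Specification, algorithms and complexity. *Int. Journal of Approximate Reasoning*, 126:133–157, 2020.

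[Mauá *et al.*, 2012] D. D. Mauá, C. P. de Campos, and M. Zaffalon. Updating credal networks is approximable in polynomial time. *Int. Journal of Approximate Reasoning*, 53(8):1183–1199, 2012.

[Mauá *et al.*, 2014] D. D. Mauá, C. P. de Campos, A. Benavoli, and A. Antonucci. Probabilistic inference in credal networks: New complexity results. *Journal of Artificial Intelligence Research*, 50:603–637, 2014.

[Papadimitriou and Tsitsiklis, 1986] C. H. Papadimitriou and J. N. Tsitsiklis. Intractable problems in control theory. *SIAM Journal on Control and Optimization*, 24(4):639–654, 1986.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Raz, 1998] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

[Schaefer, 1978] T. J. Schaefer. The complexity of satisfiability problems. In *ACM Symp. on Theory of Computing*, 1978.
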